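# On the Greedy Rule in the Iterated 1-Steiner Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Steiner tree problem with node set $V$, terminal set $R$ and metric weights. The Iterated 1-Steiner heuristic keeps a minimum spanning tree and repeatedly adds a node that makes it lighter. Its known ratio of $\frac32$ requires $V\setminus R$ to be a stable set, and holds whichever improving node is added. We ask what is gained by always adding the best node, as Kahng and Robins originally prescribed. We prove that the ratio is then at most $\frac53+\frac43\ln\frac54<1.965$ in every metric, and at most $1+\frac1e<1.368$ when $V\setminus R$ is stable. To our knowledge, the best bounds for the heuristic were $2$ and $\frac32$, and both are tight if any improving node may be added. The ratios $1.97$ and $1.46$ are reached within $|R|$ iterations, so bit scaling is not needed. With unfavourable tie-breaking, the greedy ratios are at least $\frac{12}{7}$ and $\frac{227}{180}$, respectively.

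**Key words:** Steiner tree, Iterated 1-Steiner heuristic, greedy rule, potential function.

## 1 Introduction

Let $w$ be a metric on a finite set $V$, and let $R\subseteq V$ be a set of $r\ge2$ *terminals*. Throughout, $G=(V,E)$ is a graph that contains every edge with an end in $R$. The edges inside $X:=V\setminus R$ are arbitrary. If all are present, we have the general metric Steiner tree problem. If none is, then $(G,R)$ is *quasi-bipartite*. We write $opt$ for the least weight of a tree of $G$ containing $R$.

The Iterated 1-Steiner heuristic of Kahng and Robins [5] adds nodes of $X$ one at a time, as long as this lowers the weight of a minimum spanning tree. Minoux [8] proposed such a procedure for graphs. On quasi-bipartite instances the heuristic has ratio $\frac32$, as shown by Rajagopalan and Vazirani [9], Robins and Zelikovsky [11], and Rizzi [10]. Rizzi also obtains this ratio in polynomial time, by bit scaling. His proof rests on a lemma that fails unless $X$ is stable, and his version of the heuristic accepts *any* improving node. The original version takes the *best* one. Does this choice matter in the worst case, and can it make up for the lack of stability?

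The answer to both questions is yes. We obtain the following bounds on the worst-case ratio, where ties may be broken adversarially.

| node inserted | quasi-bipartite | general metric |
|---|---|---|
| any improving node | exactly $\frac32$ (upper bound from [9, 10, 11]) | exactly $2$ |
| a best node | between $1.261$ and $1.368$ | between $1.714$ and $1.965$ |

So this heuristic beats the factor 2 in every metric, although it predates Zelikovsky's algorithm [12], the first one proved to do so. More generally, if each insertion achieves a fraction $\theta\in(0,1]$ of the best available gain, then the ratio in general metrics lies between $2-\theta/3$ and $2-\theta/29$. We do not determine the exact greedy ratios.

Other algorithms have better guarantees: $\frac{73}{60}+\varepsilon$ for quasi-bipartite graphs [2], and $1.288$ in general [7]. Our lower bounds show that the heuristic cannot match them. Closer to our subject, Diané and Plesník [3] study other ways of choosing extra nodes for a spanning tree, for which the ratio remains 2. Du et al. [4] use a restricted form of submodularity to analyse a greedy network algorithm adapted from a related Euclidean heuristic of Chang. Our results concern the unmodified insertion rule, under which nothing is contracted and any edge may later be discarded. We know of no earlier bound below 2 for this rule in general metrics.

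We borrow the comparison with a tree made of stars from [12], and the notion of loss from Karpinski and Zelikovsky [6]. The logarithm in our bound arises much as in [11], where the algorithm selects by the quotient of gain and loss. The greedy rule ignores the loss, so the analysis has to control it in another way.

**Notation and key lemma.** The letter $S$ always denotes a set with $R\subseteq S\subseteq V$. Let $mst(S)$ be the weight of a minimum spanning tree of $G[S]$, and put $m:=mst(R)$. For $x\notin S$, define
$$gain(x,S):=mst(S)-mst(S\cup\{x\}).$$
Let $g^*(S)$ be the maximum of $0$ and all these gains.

A *star* $K=(c,A)$ has a centre $c\in V$ and a set $A\subseteq R$ with $|A|\ge2$. Its weight is $w(K)=\sum_{y\in A}w(cy)$, where $w(cc)=0$. A *star cover* is a family of stars whose sets $A$ form a connected hypergraph on $R$. Different stars may share a centre. Let $s$ be the least total weight of a star cover. We use the facts
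$$opt\le s\le m\le 2\,opt,\qquad s\le\tfrac53\,opt. \tag{1}$$
The first chain is standard. The second inequality is Zelikovsky's theorem that some star cover, with at most three terminals per star, weighs at most $\frac53opt$ [12]; see also [1]. If $X$ is stable, an optimal tree splits into stars, and so $s=opt$.

An insertion of small gain can spoil many good stars, but only if the new node is far from the current nodes. Such a node cannot affect stars that live at a smaller scale. Our key lemma (Lemma 2) turns this observation into a potential function, which measures gain that the greedy rule is still bound to collect.

## 2 The greedy Iterated 1-Steiner heuristic

Fix $\theta\in(0,1]$. The greedy rule is the case $\theta=1$.

---

**Algorithm 1** GREEDY_1-STEINER $(G,R,w,\theta)$

1. $S\leftarrow R$;
2. **while** $g^*(S)>0$ **do**
3. &emsp; choose $x\notin S$ with $gain(x,S)\ge\theta g^*(S)$; $S\leftarrow S\cup\{x\}$;
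4. &emsp; (clean-up) replace $S$ by any $S'$ with $R\subseteq S'\subseteq S$ and $mst(S')\le mst(S)$;
5. **return** a minimum spanning tree $T$ of $G[S]$.

---

The algorithm terminates because $mst(S)$ decreases in every iteration. Step 4 may do nothing. On complete or quasi-bipartite graphs it may also remove the non-terminals of degree at most two, as in [5, 10]. Our bounds hold for every clean-up rule.

**Theorem 1** *Let $T$ be the output of Algorithm 1.*

*(i) On every instance,*
$$w(T)\le\Big(\frac53+\frac4{3\theta}\ln\Big(1+\frac\theta4\Big)\Big)opt\le\Big(2-\frac\theta{29}\Big)opt .$$
*For $\theta=1$, the first factor is less than $1.965$.*

*(ii) If $\theta=1$, then $w(T)\le(1+\frac1e)s$. If moreover $(G,R)$ is quasi-bipartite, then $w(T)\le(1+\frac1e)opt$.*

*Proof:* Take the function $\Gamma$ of Lemma 2 below. The quantity $mst(S)-\Gamma(S)$ does not increase in step 3, by (c), or in step 4, by (b). So by (d), throughout the run,
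$$mst(S)-\Gamma(S)\le(1-\lambda+2\sigma)s+(\lambda-\sigma)m, \tag{2}$$
for every $\lambda\in(0,1]$ and $\sigma=(\lambda-1-\ln\lambda)/\theta$. At termination, $\Gamma(S)=0$ by (a), and the left side equals $w(T)$.

For (ii), take $\lambda=1/e$. Then $\sigma=1/e$, and the right side of (2) is $(1+\frac1e)s$.

For (i), take $\lambda=4/(4+\theta)$. Then
$$\sigma=\frac1\theta\ln\Big(1+\frac\theta4\Big)-\frac1{4+\theta},\qquad 0\le\sigma\le\frac14<\lambda .$$
Both coefficients in (2) are therefore non-negative. By (1), the right side is at most $(\frac53+\frac\lambda3+\frac{4\sigma}3)opt$, which is the first bound. Since $\ln(1+z)\le z-\frac{z^2}2+\frac{z^3}3$ for $z\ge0$, this factor is at most $2-\frac\theta{24}+\frac{\theta^2}{144}\le2-\frac\theta{29}$. $\square$

**Lemma 2** *For every instance and every $\theta\in(0,1]$, there is a function $\Gamma$ on the sets $S$ with the following properties.*

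*(a) $0\le\Gamma(S)\le\frac r2\,g^*(S)$.*

*(b) If $S'\subseteq S$, then $\Gamma(S')\ge\Gamma(S)$.*

*(c) If $gain(x,S)\ge\theta g^*(S)>0$, then $\Gamma(S)-\Gamma(S\cup\{x\})\le gain(x,S)$.*

*(d) For every $\lambda\in(0,1]$, with $\sigma=(\lambda-1-\ln\lambda)/\theta$,*
$$m-\Gamma(R)\le s+\lambda(m-s)+\sigma(2s-m).$$

For $\theta=1$ and $m<2s$, the best choice is $\lambda=(2s-m)/s$. It gives the instance-wise bound
$$w(T)\le s+(2s-m)\ln\frac{s}{2s-m}.$$

## 3 A proof of Lemma 2

For $t\ge0$, let $G_t[S]$ be the graph on $S$ formed by the edges of $G[S]$ of weight at most $t$. Let $n_t(S)$ be its number of components, and let $P_t(S)$ be the partition of $R$ induced by these components. The partition becomes coarser as $t$ or $S$ grows. By Kruskal's algorithm,
$$mst(S)=\int_0^\infty\big(n_t(S)-1\big)\,dt. \tag{3}$$
For $x\notin S$, let $\kappa_t$ be the number of components of $G_t[S]$ that $x$ reaches by an edge of weight at most $t$. Then $n_t(S\cup\{x\})=n_t(S)+1-\kappa_t$, and hence
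$$gain(x,S)=\int_0^\infty(\kappa_t-1)\,dt. \tag{4}$$

**Lemma 3** *Let $x\notin S$, and let $\ell$ be the least weight of an edge from $x$ to $S$. Then $P_t(S\cup\{x\})=P_t(S)$ for $t<\ell$, and*
$$\int_0^\infty\big(|P_t(S)|-|P_t(S\cup\{x\})|\big)\,dt\le gain(x,S)+\ell .$$

*Proof:* For $t<\ell$, the node $x$ is isolated and $\kappa_t=0$. For $t\ge\ell$, it merges $\kappa_t\ge1$ components, so the partition of $R$ loses at most $\kappa_t-1$ classes. By (4), $\int_\ell^\infty(\kappa_t-1)\,dt=gain(x,S)+\ell$. $\square$

Fix a star cover $K_1,\dots,K_q$ of weight $s$, with $K_j=(c_j,A_j)$. For a partition $P$ of $R$, put $P^0=P$, and obtain $P^j$ from $P^{j-1}$ by merging all classes that meet $A_j$. Define
$$\varphi_j(P):=|P^{j-1}|-|P^j| .$$
Thus $A_j$ meets exactly $\varphi_j(P)+1$ classes of $P^{j-1}$. It follows that $\varphi_j(P)$ does not increase when $P$ is made coarser. Since the cover is connected,
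$$\sum_j\varphi_j(P)=|P|-1. \tag{5}$$

We attach three quantities to the star $K_j$:
$$d_j(S):=\int_0^\infty\varphi_j(P_t(S))\,dt,\qquad \gamma_j(S):=d_j(S)-w(K_j),$$
$$a_j:=\min\{t\ge0:\varphi_j(P_t(R))=0\}.$$
Here $d_j(S)$ is the share of the connection cost that $K_j$ could take over, $\gamma_j(S)$ is its surplus, and $a_j$ is its scale. Both $d_j$ and $\gamma_j$ are non-increasing in $S$. Also,
$$\varphi_j(P_t(S))=0\quad\text{for all } S \text{ and all } t\ge a_j. \tag{6}$$
By (3) and (5), $\sum_jd_j(R)=m$.

**Lemma 4** *For every $j$ and $S$, we have $\gamma_j(S)\le g^*(S)$ and $d_j(R)+a_j\le2w(K_j)$.*

*Proof:* Let $\beta_t$ be the number of $y\in A_j$ with $w(c_jy)>t$, so that $\int_0^\infty\beta_t\,dt=w(K_j)$. The set $A_j$ meets at least $\varphi_j(P_t(S))+1$ components of $G_t[S]$. At least $\varphi_j(P_t(S))+1-\beta_t$ of them contain some $y\in A_j$ with $w(c_jy)\le t$.

If $c_j\notin S$, then (4) gives $gain(c_j,S)\ge d_j(S)-w(K_j)$. If $c_j\in S$, all these $y$ lie in the component of $c_j$. Then $\varphi_j(P_t(S))\le\beta_t$ for all $t$, and so $\gamma_j(S)\le0$. This proves the first claim.

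For the second, visit the terminals of $A_j$ in any cyclic order. By the triangle inequality, this tour weighs at most $2w(K_j)$. For $t<a_j$, it meets $\varphi_j(P_t(R))+1\ge2$ classes of $P_t(R)^{j-1}$. At least that many of its steps therefore join different classes, and each such step weighs more than $t$. Integrating over $0\le t<a_j$ shows that the tour weighs at least $d_j(R)+a_j$. $\square$

*Proof of Lemma 2:* Put $\psi_j(\gamma):=0$ for $\gamma\le0$. For $\gamma>0$, put
$$\psi_j(\gamma):=\int_0^\gamma\frac{\theta z}{\theta z+a_j}\,dz=\gamma-\frac{a_j}\theta\ln\Big(1+\frac{\theta\gamma}{a_j}\Big).$$
This case is needed only when $a_j>0$, because $a_j=0$ forces $d_j\equiv0$ by (6). Define
$$\Gamma(S):=\sum_j\psi_j(\gamma_j(S)).$$

(a) By Lemma 4, each term lies between $0$ and $g^*(S)$. Let $O$ be the partition of $R$ into singletons. If $\varphi_j(O)\le1$, then $d_j(R)\le a_j$ by (6). Lemma 4 then gives $d_j(R)\le w(K_j)$, so the $j$-th term vanishes for every $S$. By (5), at most $(r-1)/2$ indices have $\varphi_j(O)\ge2$.

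(b) Each $\psi_j$ is non-decreasing, and each $\gamma_j$ is non-increasing in $S$.

(c) Write $g=gain(x,S)$, take $\ell$ as in Lemma 3, and put $\Delta_j:=d_j(S)-d_j(S\cup\{x\})\ge0$. By (5) and Lemma 3,
$$\sum_j\Delta_j\le g+\ell .$$
Suppose that $\Delta_j>0$. Then $\varphi_j(P_t(S))>\varphi_j(P_t(S\cup\{x\}))$ for some $t$. Lemma 3 gives $t\ge\ell$, and (6) gives $t<a_j$. Hence $a_j>\ell$. Moreover, $\theta\gamma_j(S)\le\theta g^*(S)\le g$ by Lemma 4. So for $0<z\le\gamma_j(S)$,
$$\psi_j'(z)=\frac{\theta z}{\theta z+a_j}\le\frac g{g+\ell}.$$
Thus the $j$-th term of $\Gamma$ decreases by at most $\frac g{g+\ell}\Delta_j$. Summing over $j$, we find that $\Gamma$ decreases by at most $g$.

(d) Note that $\sigma\ge0$. We claim that, for $\gamma=\gamma_j(R)$,
$$\gamma-\psi_j(\gamma)\le\lambda\gamma+\sigma a_j. \tag{7}$$
If $\gamma\le0$, this follows from $\lambda\le1$. If $\gamma>0$, apply $\ln z\le z-1$ to $z=\lambda(1+\theta\gamma/a_j)$ and multiply by $a_j/\theta$.

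Now $\sum_j\gamma_j(R)=m-s$, and $\sum_ja_j\le2s-m$ by Lemma 4. Summing (7) over $j$ gives
$$m-s-\Gamma(R)\le\lambda(m-s)+\sigma(2s-m).\qquad\square$$

## 4 Running time without bit scaling

Like the implementation in [10], ours may stop before a local optimum is reached. The number of iterations it needs does not depend on the weights.

**Theorem 5** *Let $\rho$ be the first factor in Theorem 1(i), or let $\rho=1+\frac1e$ if $\theta=1$ and $(G,R)$ is quasi-bipartite. If Algorithm 1 is stopped after $L$ iterations (or terminates earlier), then*
$$mst(S)\le\big(\rho+(2-\rho)e^{-2\theta L/r}\big)\,opt .$$
*For $\theta=1$ and $L=r$, the factor is below $1.97$ in general and below $1.46$ on quasi-bipartite instances.*

*Proof:* If the algorithm terminates earlier, apply Theorem 1. Otherwise, let $S_i$ be the set after $i$ iterations, and put $\epsilon_i:=mst(S_i)-\rho\,opt$. The proof of Theorem 1 bounds the right side of (2) by $\rho\,opt$. With Lemma 2(a), this gives
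$$\epsilon_i\le\Gamma(S_i)\le\tfrac r2\,g^*(S_i).$$
Therefore $\epsilon_{i+1}\le\epsilon_i-\theta g^*(S_i)\le(1-2\theta/r)\epsilon_i$. Finally, $\epsilon_0\le(2-\rho)opt$ by (1). $\square$

Apart from the optional clean-ups, $r$ greedy iterations take $O(r|X|)$ minimum spanning tree computations. For comparison, [10] uses $O(|V||X|\log w_{\max})$ such computations to reach the ratio $\frac32$ on quasi-bipartite instances with integer weights.

## 5 Lower bounds

**Theorem 6** *For every clean-up rule, suitable choices in step 3 make the ratio $w(T)/opt$*

*(i) at least $\frac{227}{180}$ on a quasi-bipartite instance, with $\theta=1$;*

*(ii) at least $\frac{12}7-o(1)$ on a sequence of complete graphs, with $\theta=1$;*

*(iii) at least $2-\frac\theta3-o(1)$ on a sequence of complete graphs, for each $\theta\in(0,1]$.*

*If step 3 may insert any node of positive gain, then the ratio can approach $2$ on complete graphs and $\frac32$ on quasi-bipartite graphs.*

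In each construction, $w$ is the shortest-path metric of a graph $H$ on $V$. Either $G$ is complete, or $X$ is stable in both $G$ and $H$. Call a path of $H$ *direct* if none of its inner nodes is a terminal. A shortest path splits at its terminals into direct paths. So the components of $G_t[S]$ are those generated by the direct paths of length at most $t$ with both ends in $S$.

The runs we describe insert only special nodes, called *decoys*. Each decoy will have a positive gain that does not depend on which other decoys are present. Removing decoys therefore increases $mst(S)$, and step 4 cannot remove any.

*Proof of (i):* Take a terminal $o$ and 60 non-terminals, called hubs. Join each hub by edges of length 3 to $o$ and to three terminals of its own, one of each type $i=1,2,3$. Split the 60 terminals of type $i$ into groups of size $6-i$. For each group, join a decoy by edges of length 4 to $o$ and to the members of the group. Then $m=180\cdot6=1080$ and $opt\le60\cdot12=720$.

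Suppose that only decoys have been inserted. By (4), a decoy of type $i$ has gain $2(6-i)-4=8-2i$. If exactly $f$ of the three terminals of a hub belong to groups whose decoy is still absent, then the hub has gain $-3+3+2f=2f$.

Insert the decoys in order of type. While type $i$ is being inserted, every hub has $f\le4-i$, so each step is greedy. At the end all hubs have gain 0, and
$$w(T)=1080-12\cdot6-15\cdot4-20\cdot2=908 .$$
The ratio is at least $908/720=227/180$. $\square$

*Proof of (ii) and (iii):* We start from the binary tree used for the lower bounds in [1]. Let $B$ be a complete binary tree with levels $0,\dots,N$, whose leaves (level 0) are the terminals. Leaves have height 0, and a node $z$ at level $j\ge1$ has height $h(z)=2^j$. The length of an edge is the difference between the heights of its ends. Then $opt\le(N+1)2^N$, and the heights on each level $j\ge1$ sum to $2^N$.

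*The construction.* Let $k=3$ for (ii) and $k=2$ for (iii). As long as some node at level at least $k$ is unused, take a highest such node $v_1$ and a descending path $v_1,\dots,v_k$, and mark its nodes as used. These paths are disjoint. The remaining inner nodes are called *spare*, and they lie on levels 1 and 2.

For a path with $h(v_1)=h$, define
$$\big(u(v_1),\dots,u(v_k)\big):=\begin{cases}\big(\frac{13}8h,\ \frac58h,\ \frac38h\big)&\text{for (ii)},\\[3pt] \big(\frac32h,\ \frac{3-\theta}4h\big)&\text{for (iii)}.\end{cases}$$
For a spare node $z$, put $u(z):=\frac32h(z)$. In all cases, $h(z)\le u(z)\le\frac{13}8h(z)$.

The graph $H$ consists of $B$ and the following additions.

- For each spare node $z$, add an edge of length $u(z)$ between two leaves whose lowest common ancestor is $z$.
- For each path, add a decoy. For $i<k$, join it by an edge of length $u(v_i)$ to a leaf below the child of $v_i$ that is not on the path. Also join it by edges of length $u(v_k)$ to one leaf below each child of $v_k$.

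In both cases, $u(v_i)+u(v_k)\ge2h(v_i)$ for all $i$. Hence a two-edge path through a decoy is never shorter than the path in $B$ between the same two leaves.

*The gains.* Let $S=R\cup D$, where $D$ is a set of decoys. Put $b(z):=u(z)$ if $z$ is spare or lies on the path of a decoy in $D$. Put $b(z):=2h(z)$ for the other inner nodes. Since $h(z)\le b(z)\le2h(z)$, the function $b$ is non-decreasing towards the root.

We claim that two distinct leaves with lowest common ancestor $z$ lie in one component of $G_t[S]$ exactly when $b(z)\le t$. Indeed, a direct path between them has length at least $b(z)$, and a decoy in $D$ adjacent to both links them only when $t\ge u(z)=b(z)$. As $b$ is monotone, a chain of links cannot do better. Conversely, at $t=b(z)$ some link joins the two subtrees below $z$, and the claim follows by induction on the level.

A decoy in $D$ is isolated exactly when $t<u(v_k)$. Otherwise its component contains a terminal. So (3) gives
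$$mst(S)=\sum_zb(z)+\sum_{\text{decoys in }D}u(v_k). \tag{8}$$
Consequently, a decoy with $h(v_1)=h$ always has gain
$$\sum_{i=1}^k\big(2h(v_i)-u(v_i)\big)-u(v_k),$$
which is $h/2$ for (ii) and $\theta h/2$ for (iii).

Next consider an inner node $v$ of $B$. For $t<h(v)$ it reaches no component. For $t\ge h(v)$, the leaves below $v$ lie in two components if $t<b(v)$, and in one otherwise. Each proper ancestor $z$ contributes one further component exactly when $2h(z)-h(v)\le t<b(z)$. Writing $\delta(z):=2h(z)-b(z)\ge0$, we obtain from (4)
$$gain(v,S)=-\delta(v)+\sum_{z\text{ above }v}\max\{0,\ h(v)-\delta(z)\}. \tag{9}$$

*The run.* Insert the decoys in non-increasing order of $h(v_1)$, and suppose that the next one has $h(v_1)=h$. Every node $z$ of height greater than $h$ then has $\delta(z)\ge\frac38h(z)$. Such a node contributes at most $h(v)/4$ to (9) if it is the parent of $v$, and nothing otherwise. There are three cases.

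- If $h(v)>h$, the gain of $v$ is at most $-\frac38h(v)+\frac14h(v)<0$.
- If $h(v)=h$, the gain is at most $h/4$.
- If $h(v)=h/2^i$ with $i\ge1$, only $i$ ancestors can contribute, and the gain is at most $ih/2^i\le h/2$.

No remaining decoy has a larger gain than the next one. So each insertion is allowed by step 3. After the last insertion, the estimate of the first case applies to every inner node, and the algorithm stops.

By (8), a path contributes $3h$ to $w(T)$ in (ii), and its heights sum to $\frac74h$. In (iii) it contributes $\frac{6-\theta}2h$, and its heights sum to $\frac32h$. The quotients are $\frac{12}7$ and $2-\frac\theta3$. The paths cover levels $3,\dots,N$, whose heights sum to $(N-2)2^N$. Hence $w(T)/opt$ is at least the respective quotient times $\frac{N-2}{N+1}$. $\square$

*Proof of the last assertion:* For complete graphs, let $\theta\to0$ in (iii). For quasi-bipartite graphs we use a simple example, which we regard as folklore. Join one hub by unit edges to a terminal $o$ and to $2p$ further terminals. Split these into $p$ pairs, and join a decoy by unit edges to $o$ and to each member of its pair. Every decoy has gain 1. Once all are inserted, the tree weighs $3p$ and the hub has gain $-1$, whereas $opt\le2p+1$. $\square$
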